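# Answering Influence Maximization Queries on Specific Users in Õ(n/ε) Time after Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**—An influence maximization (IMAX) query names a set of target users and asks for $k$ seeds that influence as many of them as possible. Lee and Chung showed that greedy selection with exact influence values has ratio $1-1/e$, but their fast query method optimizes only a surrogate objective. We give a randomized index for every directed independent cascade network with $n$ nodes and $m$ edges. For any query chosen independently of the index, it returns a $(1-1/e-\varepsilon)$-approximation to the true objective, with high probability, in $\tilde O(n/\varepsilon)$ time. This bound does not depend on $m$, $k$, or the number of targets. Setting $\varepsilon=1/(50k)$ gives the full ratio $1-1/e$ in $\tilde O(nk)$ query time. In expectation, the index has size $\tilde O(n^2/\varepsilon)$ and takes $\tilde O(n(m+n)/\varepsilon^2)$ time to build. Under the randomized Strong Exponential Time Hypothesis, no polynomial preprocessing can lower the exponent of $n$ in the query time.

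**Index Terms**—Graph algorithms, influence maximization, query processing, independent cascade model, approximation algorithms

## 1 Introduction

A social network hosts many advertising campaigns, each with its own audience. The network stays the same from one campaign to the next, while the targets and the budget change. Lee and Chung [1] therefore treated influence maximization as query processing: the network is preprocessed once, and each IMAX query supplies a target set $T$ and a budget $k$.

They proved that the problem is NP-hard and that its objective is submodular, so the greedy algorithm has ratio $1-1/e$. That algorithm needs influence values which are #P-hard to compute. Their query method replaces the objective with a surrogate built from independent maximum influence paths (IMIPs). Its guarantee concerns this surrogate, and discarding weak influencers causes a further loss [1, Theorem 4]. Its time bound is at least $k|T|n_\lambda$, where the largest number $n_\lambda$ of local influencers of a node can be $\Theta(n)$.

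Reverse sampling approximates the true objective. For ratio $1-1/e-\varepsilon$ on general networks, the best published time bounds that we know are $\tilde O(k(m+n)/\varepsilon^2)$ [5], [6] and $\tilde O((m+n)/\varepsilon^3)$ [9], both stated for the case where all users are targets. Precomputing the samples [10] avoids traversing edges during a query. The standard analysis, however, still reads order $1/\varepsilon^2$ samples for every competitive candidate.

We show that a query can read much less. Every node receives a random precision level, and only about an $\varepsilon$ fraction of the nodes are stored at full precision. The main difficulty is that a seed with a low level is absent from the precise samples, so we cannot tell which of them it covers. We correct for such seeds with smaller samples and prove that the errors of the correction pay for themselves.

*Our contributions.* We prove the following.

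- After polynomial preprocessing of an arbitrary network, each fixed query is answered in $\tilde O(n/\varepsilon)$ time with ratio $1-1/e+1/(12k)-\varepsilon$, with high probability. The guarantee is for the true influence spread.
- The method is local. In expectation, $n$ in the query time can be replaced by the sum, over the targets, of the expected number of nodes that reach each target.
- Under the randomized Strong Exponential Time Hypothesis (SETH), the exponent of $n$ in the query time is optimal among indexes built in polynomial time. Quadratic space is necessary in the worst case.

Our improvement concerns query time. Building the index costs more than solving one instance from scratch, and we do not prove that the factor $1/\varepsilon$ is necessary.

Section 2 discusses earlier work, and Section 3 states the problem and the main theorem. Section 4 presents the index, the query algorithm, and their analysis. Section 5 gives the lower bounds, and Section 6 concludes.

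## 2 Related Works

Kempe et al. [2] formulated influence maximization and applied the greedy analysis of Nemhauser et al. [3]. The problem contains maximum coverage, so a constant ratio above $1-1/e$ is NP-hard to attain [4]. Borgs et al. [5] introduced reverse reachable (RR) sets, and Tang et al. [6] refined their use. Guo et al. [7] stop a reverse search when it meets a chosen seed. Seddighin [8] and Zhang [9] used truncated searches to remove the factor $k$ from the running time. Our way of reading stored lists is a similar truncation.

The closest index is that of Li et al. [10], who precompute RR sets for audiences described by keywords and obtain ratio $1-1/e-\varepsilon$. We also precompute RR sets, but we keep only a small random part of most of them.

Several other ideas enter our method. Decreasing thresholds come from Badanidiyuru and Vondrák [11], and Chen et al. [12] study them under noisy estimates. Assigning precisions at random follows the precision sampling of Andoni et al. [13]. Stochastic greedy [14] exploits the fact that a random set of candidates contains members of an optimal solution. Our estimator is a telescoping sum in the manner of multilevel Monte Carlo [15].

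Reusing samples across greedy steps creates dependence, as Spaeh et al. [16] point out. We control it with an argument from differential privacy: a record stops affecting a covering algorithm once it is covered. This argument is due to Gupta et al. [17], and Kaplan et al. [18] developed it for threshold tests. The principle that such stability protects adaptive estimates is due to Dwork et al. [19]. We prove the versions that we need. Our time lower bound is a direct application of a theorem of Abboud et al. [20].

## 3 Problem Definition

A network is a directed graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges, and a probability $p(u,v)\in[0,1]$ on each edge. The notation $\tilde O$ hides powers of $\log n$. Real arithmetic and draws from the uniform, exponential, and logistic distributions have unit cost.

*Influence diffusion model.* We use the live-edge form of the independent cascade (IC) model [2]. Each edge $(u,v)$ is live independently with probability $p(u,v)$. A seed set influences the nodes that it reaches along live edges, including the seeds themselves. Let $\sigma_T(S)$ be the expected number of nodes of $T$ influenced by $S$.

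*Reverse reachable sets.* The RR set $R_z$ is the random set of nodes that reach $z$ along live edges. For a family $\mathcal F$ of subsets of $V$, define

$$\mu(\mathcal F)=\sum_{z\in T}\Pr[R_z\in\mathcal F].$$

The measure $\mu$ has total mass $t=|T|$, and

$$\sigma_T(S)=\mu\{R:R\cap S\ne\emptyset\}.\tag{1}$$

In particular, $\sigma_T$ is monotone and submodular. We write $W_T=\sum_{z\in T}\mathbb E|R_z|$, so $t\le W_T\le tn$.

**Definition 3.1 (IMAX query [1]).** *A query consists of a set $T\subseteq V$ and an integer $k\ge1$. Its optimum is $\mathrm{OPT}=\max_{|S|\le k}\sigma_T(S)$.*

If $t\le k$, the set $T$ is optimal. We assume $t>k$ from now on, so $k\le\mathrm{OPT}\le t$.

**Theorem 1.** *Let $G$ be any IC network and let $1/(50n)\le\varepsilon\le1/50$. In expected time $\tilde O(n(m+n)/\varepsilon^2)$, one can build a randomized index of expected size $\tilde O(W_V/\varepsilon)\subseteq\tilde O(n^2/\varepsilon)$ with the following property. For each query $(T,k)$ chosen independently of the index, the query algorithm returns a set $S$ of at most $k$ nodes such that, with probability at least $1-n^{-2}$,*

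$$\sigma_T(S)\ge\Big(1-\frac1e+\frac1{12k}-\varepsilon\Big)\mathrm{OPT}.\tag{2}$$

*The query time is $\tilde O(n/\varepsilon)$ in the worst case and $\tilde O(W_T/\varepsilon)$ in expectation.*

Taking $\varepsilon=1/(50k_0)$ recovers the ratio of the exact greedy algorithm.

**Corollary 1.** *For any $k_0\le n$, there is an index, built in expected polynomial time, that answers each fixed query with $k\le k_0$ in $\tilde O(nk_0)$ time and attains ratio $1-1/e$ with probability at least $1-n^{-2}$.*

## 4 Algorithms

### 4.1 Multilevel Expectation Model

We write $\sigma=\sigma_T$ and $\sigma(v\mid S)=\sigma(S\cup\{v\})-\sigma(S)$. Table 1 lists the parameters. In it, $C$ is a sufficiently large absolute constant.

TABLE 1
Notation

| Symbol | Meaning |
|---|---|
| $J=\lceil\log_2(2/\varepsilon)\rceil$ | highest level |
| $L=\lceil C\ln n\rceil$ | confidence parameter, with $L\ge J+1$ |
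| $\eta_i=2^{-i}$, $\delta_i=\eta_i/100$ | margin and sampling error at level $i$ |
| $\eta=\eta_J$ | threshold step, with $\varepsilon/4<\eta\le\varepsilon/2\le0.01$ |
| $A=40JL$, $\rho_i=\min\{1,A\eta_i\}$ | $\rho_i$ is the probability of level at least $i$ |
| $V_i$, $n_i=\rho_in$ | nodes of level at least $i$, and their expected number |

*Preprocessed structure.* Algorithm 1 builds one *pool* of RR sets for each pair $0\le\ell\le i\le J$. Pool $(i,\ell)$ serves candidates of level $i$ and records only the nodes of $V_\ell$.

**Algorithm 1.** $buildIndex(G,\varepsilon)$

1. Give each node an independent level in $\{0,\dots,J\}$ that is at least $i$ with probability $\rho_i$.
2. Define the *scan order* by decreasing level, breaking ties by node identifier.
3. For each pool $(i,\ell)$ and each $z\in V$, draw an independent unit-rate Poisson process on $[0,Q_{i\ell}]$, where $Q_{i\ell}=272L^2/(\delta_i\delta_\ell)$.
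4. For each arrival, draw an independent copy $R$ of $R_z$, called a *sample with root $z$*.
5. If $R\cap V_\ell\ne\emptyset$, store the arrival time and the list $R\cap V_\ell$ in scan order. Keep the lists of each root sorted by arrival time.

The analysis refers to the full samples $R$, which are independent of the levels. The algorithm uses only the stored lists.

**Lemma 1.** *Algorithm 1 takes expected time $\tilde O(n(m+n)/\varepsilon^2)$. For every $T\subseteq V$, the lists with roots in $T$ have expected total length $\tilde O(W_T/\varepsilon)$.*

**Proof.** Each root has $\sum_{i,\ell}Q_{i\ell}=O(L^2/\varepsilon^2)$ samples in expectation, and each sample costs $\tilde O(m+n)$. In pool $(i,\ell)$, the expected total length is $Q_{i\ell}\rho_\ell W_T=O(L^2AW_T/\eta_i)$. Summing over the pools gives the claim. □

*Sample estimates.* A query makes several *runs*. Each run has a guess $\gamma\in[k,t]$ for OPT and a cap $c\in\{0,\dots,J\}$. Within a run, levels above $c$ are treated as $c$, and only pools with $i\le c$ are used. The scan order is unchanged.

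The thresholds are $\theta_h=(\gamma/k)(1+\eta)^{-h}$ for $h=0,\dots,H$, where $H=O(1/\varepsilon)$ is the first index with $\theta_H\le\theta_0/16$. Thus $\theta_H\ge\theta_0/17\ge1/17$. Put

$$q_{i\ell}=\frac{16L^2}{\delta_i\delta_\ell\,\theta_H}\le Q_{i\ell}.$$

A sample of pool $(i,\ell)$ is *active* if its root is in $T$ and its arrival time is at most $q_{i\ell}$. The active samples form a Poisson process on $2^V$ with intensity $q_{i\ell}\mu$. Let $X_{i\ell}(\mathcal F)$ be the number of active samples in $\mathcal F$, divided by $q_{i\ell}$.

*Estimating a marginal gain.* Given the current seed set $S$, let $\mathrm{top}(R)$ be the highest level of a seed in $R$, or $-1$ if $R$ contains no seed. For a node $v$ of level $i$, define

$$\mathcal F_i=\{R\ni v:\mathrm{top}(R)<i\},\qquad \mathcal F_\ell=\{R\ni v:\mathrm{top}(R)=\ell\}\quad(0\le\ell<i).$$

Then $\sigma(v\mid S)=\mu(\mathcal F_i)-\sum_{\ell<i}\mu(\mathcal F_\ell)$. Membership in $\mathcal F_\ell$ depends only on $R\cap V_\ell$, so the stored lists determine

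$$\mathrm{est}(v,S)=X_{ii}(\mathcal F_i)-\sum_{\ell<i}(1-2\delta_\ell)\,X_{i\ell}(\mathcal F_\ell).\tag{3}$$

The factors $1-2\delta_\ell$ make the estimate optimistic. Underestimates could harm all $k$ optimal nodes through one shared overlap. Overestimates matter only for selected nodes, and Lemma 7 charges each overlap only once.

### 4.2 Query Processing

#### 4.2.1 Selecting Seeds

Algorithm 2 performs one run. The variables $\xi_{h,v}$ are independent and standard logistic, with distribution function $1/(1+e^{-x})$.

**Algorithm 2.** $run(\gamma,c)$

1. Set $S=\emptyset$.
2. For each *pass* $h=0,\dots,H$, and each $v\notin S$ in scan order, do the following.
   - Let $i$ be the level of $v$.
   - *Test* $v$: add it to $S$ if $\mathrm{est}(v,S)+\xi_{h,v}\,\delta_i\theta_H/L\ge(1+\eta_i)\theta_h$, and reject it otherwise.
   - If $|S|=k$, return $S$.
3. Return $S$.

A pass is *completed* if it ends with $|S|<k$. The *transcript* of a run is its sequence of test outcomes.

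Algorithm 3 chooses the guess and the cap. Call level $\ell$ *rich* for $\gamma$ if

$$X_{\ell\ell}\{R:R\cap V_\ell\ne\emptyset\}>12\,n_\ell\theta_0.$$

Beyond a rich level, the lists may be too numerous to read. In that case, the nodes of the rich level gain enough to make higher precision unnecessary.

**Algorithm 3.** $query(T,k)$

1. For $\gamma=t,t/2,t/4,\dots$, while $\gamma\ge k$, do the following.
   - Let $c$ be the lowest rich level, or $J$ if no level is rich.
   - Set $S=run(\gamma,c)$.
   - If $X_{00}\{R:R\cap S\ne\emptyset\}\ge0.28\gamma$, return $S$.
2. Return the last set computed.

#### 4.2.2 Error Analysis

In Lemmas 2–4, the query, $\gamma$, and $c$ are fixed. We later take a union bound over all guesses and caps.

**Lemma 2 (Stability Lemma).** *Fix the levels and the active samples. Let $P$ be the distribution of the transcript, and let $P'$ be its distribution after one set $R$ is added to the active samples of pool $(i,\ell)$. For every function $\varphi$ of the transcript with values in $[0,1]$,*

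$$\mathbb E_P\,\varphi\le e^{\delta_\ell/4}\,\mathbb E_{P'}\varphi+e^{-L},$$

*and the same holds with $P$ and $P'$ exchanged.*

**Proof.** Call a test of $v$ *exposed* if $v$ has level $i$, $v\in R$, and $R$ contains no seed of level $i$ at that moment. Given the earlier outcomes, adding $R$ changes the estimate only in exposed tests, and by at most $1/q_{i\ell}$. No test is exposed after an exposed test succeeds.

Let $p$ and $p'$ be the conditional success probabilities of an exposed test under $P$ and $P'$. They are values of $\psi(x)=1/(1+e^{-x})$ at arguments that differ by at most

$$\Delta=\frac{L}{q_{i\ell}\delta_i\theta_H}=\frac{\delta_\ell}{16L}.$$

Since $(\ln\psi)'=1-\psi$ and $(\ln(1-\psi))'=-\psi$,

$$\Big|\ln\frac p{p'}\Big|\le\Delta,\qquad \Big|\ln\frac{1-p}{1-p'}\Big|\le\Delta\max\{p,p'\}\le3\Delta p.$$

Let $Z$ be the sum of $p$ over the failed exposed tests. Every transcript $\omega$ with $Z\le L$ satisfies $\ln(P(\omega)/P'(\omega))\le\Delta(1+3L)\le\delta_\ell/4$.

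Consider the process that starts at 1, is multiplied by $1/(1-p)$ at each failed exposed test, and becomes 0 at a successful exposed test. It is a nonnegative martingale under $P$, and it exceeds $e^L$ at some time if $Z>L$. The maximal inequality gives $P(Z>L)\le e^{-L}$. This proves the first inequality, and the argument is symmetric in $P$ and $P'$. □

**Lemma 3.** *Let $\mathcal F$ be a family determined by the levels and the transcript. For each pool $(i,\ell)$ of the run, with probability at least $1-e^{-L/2}$,*

$$|X_{i\ell}(\mathcal F)-\mu(\mathcal F)|\le\delta_\ell\,\mu(\mathcal F)+\frac{\delta_i\theta_H}{J+1}.\tag{4}$$

**Proof.** Condition on the levels and the other pools. Write $q=q_{i\ell}$ and $\delta=\delta_\ell$. Let $\Pi$ be the process of active samples and $P_\Pi$ the resulting distribution of the transcript $\omega$. Let $Y=Y_\Pi(\omega)$ count the points of $\Pi$ in $\mathcal F(\omega)$, and let $\nu=q\mu(\mathcal F(\omega))$.

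The Mecke formula [21, Theorem 4.1] states that, for nonnegative $F$,

$$\mathbb E\sum_{R\in\Pi}F(\Pi,R)=\sum_{R\subseteq V}q\mu\{R\}\,\mathbb E F(\Pi+R,R).$$

For any function $\varphi(y,\omega)$ with values in $[0,1]$, it gives

$$\mathbb E[Y\varphi(Y,\omega)]=\sum_Rq\mu\{R\}\;\mathbb E\sum_\omega P_{\Pi+R}(\omega)\,\mathbf 1[R\in\mathcal F(\omega)]\,\varphi(Y_\Pi(\omega)+1,\omega).$$

If $P_{\Pi+R}$ is replaced by $P_\Pi$, the right side becomes $\mathbb E[\nu\varphi(Y+1,\omega)]$. Lemma 2 therefore yields

$$\mathbb E[Y\varphi(Y,\omega)]\le e^{\delta/4}\,\mathbb E[\nu\varphi(Y+1,\omega)]+qte^{-L},\tag{5}$$

$$\mathbb E[\nu\varphi(Y+1,\omega)]\le e^{\delta/4}\,\mathbb E[Y\varphi(Y,\omega)]+qte^{-L}.\tag{6}$$

Define $U(x)=\Pr[Y\ge(1+\delta)\nu+x]$ and $D(x)=\Pr[Y\le(1-\delta)\nu-x]$. Let $x\ge1$ be an integer. In (5), take $\varphi=1/y$ when $y\ge(1+\delta)\nu+x$, and $\varphi=0$ otherwise. This gives

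$$U(x)\le\frac{e^{\delta/4}}{1+\delta}\,U(x-1)+qte^{-L}.$$

In (6), take $\varphi=1/\nu$ when $\nu\ge1$ and $y\le(1-\delta)\nu-x+1$, and $\varphi=0$ otherwise. The event defining $D(x)$ forces $\nu\ge1$, so

$$D(x)\le e^{\delta/4}(1-\delta)\,D(x-1)+qte^{-L}.$$

Both multipliers are at most $e^{-\delta/4}$. For $x=\lceil4L/\delta\rceil$, we obtain

$$U(x)+D(x)\le2(1+xqt)e^{-L}\le e^{-L/2},$$

because $xqt=O(n^4L^3)$ and $C$ is large. Finally, $x/q\le5\delta_i\theta_H/(16L)\le\delta_i\theta_H/(J+1)$. □

Fix an optimal set $O$ with $|O|=k$. At the end of a completed pass $h$, define

$$B_i=\{o\in O\setminus S:\ \sigma(o\mid S)>(1+2\eta_i)\theta_h\}.$$

The next lemma says that many optimal nodes can be overlooked only if many others have been selected.

**Lemma 4.** *With probability at least $1-e^{-L/2}$, the following holds at the end of every completed pass and for every $1\le i\le c$. If $B_i\cap V_i=\emptyset$, then $\rho_i|B_i|\le(|O\cap S|+1)L$.*

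**Proof.** Condition on all full samples, all variables $\xi_{h,v}$, and the levels of the nodes outside $O$. The levels of the nodes of $O$ remain independent with their original distribution. Fix $h$ and $i$.

A *record* lists the nodes of $O$ selected up to the end of pass $h$, each with its uncapped level and the pass in which it was selected. A rejected node has no effect on any other test. Hence the record determines $S$ at the end of pass $h$, by replaying the tests of the nodes outside $O$. It therefore determines $B_i$.

There are at most $M^j$ records with $j$ nodes, where $M=k(H+1)(J+1)\le e^L/2$. Consider one whose set $B_i$ satisfies $\rho_i|B_i|>(j+1)L$. This fixed set avoids $V_i$ with probability $(1-\rho_i)^{|B_i|}\le e^{-(j+1)L}$. Summing over records, $j$, $h$, and $i$ bounds the failure probability by $2(H+1)Je^{-L}\le e^{-L/2}$. □

*The good event.* We require the following for every guess in Algorithm 3 and every cap.

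- (a) $|V_i|\le2n_i$ for every $i$, and no root has more than $2Q_{i\ell}$ samples in any pool $(i,\ell)$.
- (b) $|\xi_{h,v}|\le L$ for all $h$ and $v$.
- (c) Inequality (4) holds for every term of (3) in every test.
- (d) In every pool $(i,\ell)$, inequality (4) holds for $\{R:R\cap V_\ell\ne\emptyset\}$, for $\{R:R\cap S\ne\emptyset\}$ with the final $S$, and for $\{R\ni v:R\cap S=\emptyset\}$ at the test of each $v$ in pass 0.
- (e) The conclusion of Lemma 4 holds.

For each $i$, either $\rho_i=1$ or $n_i\ge A\eta n\ge L$. By Chernoff bounds, each condition in (a) fails with probability at most $e^{-L/3}$. Each condition in (b) fails with probability at most $2e^{-L}$. Lemmas 3 and 4 cover the rest, where a test that is never performed is assigned the empty family.

The number of conditions is bounded by a polynomial in $n$ that does not depend on $C$. For large $C$, they all hold with probability at least $1-n^{-2}$. Lemmas 5–7 assume this event.

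**Lemma 5.** *Consider a test of a level-$i$ node $v$ in pass $h$. Let $g=\sigma(v\mid S)$ and $\beta=4\sum_{\ell<i}\delta_\ell\,\mu(\mathcal F_\ell)$. If $v$ is rejected, then $g\le(1+2\eta_i)\theta_h$. If $v$ is selected, then $g+\beta\ge(1+\eta_i/2)\theta_h$.*

**Proof.** Apply (4) to each term of (3), and substitute $\mu(\mathcal F_i)=g+\sum_{\ell<i}\mu(\mathcal F_\ell)$. The additive errors sum to at most $\delta_i\theta_H\le\delta_i\theta_h$.

Since $\delta_i\le\delta_\ell$, the coefficient of $\mu(\mathcal F_\ell)$ in the lower bound is $(1-\delta_i)-(1-2\delta_\ell)(1+\delta_\ell)\ge0$. In the upper bound it is $(1+\delta_i)-(1-2\delta_\ell)(1-\delta_\ell)\le4\delta_\ell$. Thus

$$(1-\delta_i)g-\delta_i\theta_h\le\mathrm{est}(v,S)\le(1+\delta_i)g+\beta+\delta_i\theta_h.$$

By (b), the noise has absolute value at most $\delta_i\theta_h$. Rejection therefore implies $(1-\delta_i)g\le(1+\eta_i+2\delta_i)\theta_h$, and selection implies $(1+\delta_i)(g+\beta)\ge(1+\eta_i-2\delta_i)\theta_h$. Both claims follow from $\delta_i=\eta_i/100$ and $\eta_i\le1$. □

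#### 4.2.3 Approximating Optimal Seeds

**Lemma 6.** *At the end of a completed pass $h$,*

$$\mathrm{OPT}-\sigma(S)\le\big(k(1+2\eta_c)+\tfrac1{10}\big)\theta_h.$$

**Proof.** Every node of $O\setminus S$ was rejected in this pass, and its marginal gain has not increased since. By Lemma 5, $B_i\cap V_i=\emptyset$ for all $i\le c$. In particular, $B_i$ is empty whenever $\rho_i=1$, which includes $i=0$. Put $j=|O\cap S|$. For the remaining $i\le c$, condition (e) gives $\eta_i|B_i|\le(j+1)L/A$.

A node of $O\setminus S$ outside $B_c$ has marginal gain at most $(1+2\eta_c)\theta_h$. A node of $B_i\setminus B_{i-1}$ has marginal gain at most $(1+4\eta_i)\theta_h$. By submodularity,

$$\frac{\mathrm{OPT}-\sigma(S)}{\theta_h}\le(k-j)+2\eta_ck+\sum_{i=1}^c4\eta_i|B_i|\le(k-j)+2\eta_ck+\frac{j+1}{10}.$$

The term $-j$ absorbs $j/10$. □

We next record three properties of the cap $c$ chosen by Algorithm 3. Since $n_\ell\ge1$, condition (d) shows that a rich level has $\sigma(V_\ell)\ge11n_\ell\theta_0$, and any other level has $\sigma(V_\ell)\le13n_\ell\theta_0$. A level with $\rho_\ell=1$ is not rich, because $\sigma(V)=t\le n\theta_0$. Hence $c\ge1$, and either $c=J$ or $\eta_c<1/A$. Using $V_c\subseteq V_{c-1}$ and $n_{c-1}\le2n_c$, we obtain

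$$\eta_c\le0.01,\qquad \sigma(V_\ell)\le26n_\ell\theta_0\ \ (\ell\le c),\qquad \sigma(V_c)\ge11n_c\theta_0\ \text{ if }c<J.\tag{7}$$

**Lemma 7.** *If $\mathrm{OPT}\le\gamma\le4\,\mathrm{OPT}$ and $c$ is chosen as in Algorithm 3, the output of $run(\gamma,c)$ satisfies (2).*

**Proof.** The ratio in (2) is below $0.72$. If the run returns fewer than $k$ seeds, Lemma 6 and (7) bound the gap $\mathrm{OPT}-\sigma(S)$ by $1.12k\theta_H\le0.28\,\mathrm{OPT}$, which suffices. So assume that $|S|=k$ and that the final gap exceeds $\mathrm{OPT}/4$.

For a seed $s$, let $g_s$ and $\beta_s$ be the quantities of Lemma 5 at its selection. Let $\eta_s$ and $\delta_s$ be the parameters of its level, and let $r_s$ be the gap just before its selection. Put $u_s=g_s/r_s$. The final gap is $\mathrm{OPT}\prod_s(1-u_s)$.

*Charging the overestimates.* Fix a set $R$. It contributes $4\delta_\ell\mu\{R\}$ to $\beta_s$ exactly when the selection of $s$ raises $\mathrm{top}(R)$ from a value $\ell\ge0$. These values $\ell$ are distinct, and none is below the level of the first seed in $R$. Since $\delta_\ell$ halves at each level, their $\delta_\ell$ sum to at most twice the $\delta$ of that first seed. The sets whose first seed is $s$ have mass $g_s$. Hence $\sum_s\beta_s\le8\sum_s\delta_sg_s$. As $\mathrm{OPT}/4\le r_s\le\mathrm{OPT}$,

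$$\sum_s\frac{\beta_s}{r_s}\le32\sum_s\delta_su_s.\tag{8}$$

*Summing the progress.* Set $K'=k$ if the run ends in pass 0, and otherwise set

$$K'=(1+\eta)\big(k(1+2\eta_c)+\tfrac1{10}\big).$$

A seed selected in pass $h$ has $r_s\le K'\theta_h$. For $h=0$ this follows from $\mathrm{OPT}\le k\theta_0$, and for $h\ge1$ from Lemma 6 applied to pass $h-1$. Lemma 5 then gives

$$d_s:=u_s+\frac{\beta_s}{r_s}-\frac{1+\eta_s/2}{K'}\ge0.$$

In particular, $u_s\le1.5/K'+d_s$, so the right side of (8) is at most $0.48\sum_s\eta_s/K'+0.32\sum_sd_s$. Summing the definition of $d_s$ over the $k$ seeds yields

$$\sum_su_s\ge\frac k{K'}+\frac23\sum_sd_s.\tag{9}$$

*Paying for the cap.* Let $K=k(1+4\eta)+1/10$. We claim that $\sum_su_s\ge k/K$. If $c=J$ or the run ends in pass 0, then $K'\le K$ and (9) proves the claim.

Otherwise, let $S'$ be the seeds taken from $V_c$ in pass 0. They are the first seeds selected. Every other node of $V_c$ was rejected in that pass, with marginal gain at most $3\theta_0$. By submodularity, (a), and (7),

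$$\sigma(S')\ge\sigma(V_c)-3\theta_0(2n_c-|S'|)\ge(5n_c+3|S'|)\theta_0.$$

Since $\theta_0\ge\mathrm{OPT}/k$ and $K'\ge k$,

$$\sum_{s\in S'}d_s\ge\frac{\sigma(S')}{\mathrm{OPT}}-\frac{1.5|S'|}{k}\ge\frac{5n_c}{k}\ge5\eta_c.$$

Moreover, $K'\le(1+2\eta_c)K$, so $k/K'\ge k/K-2\eta_c$. The claim again follows from (9).

*The ratio.* We use the inequality of arithmetic and geometric means, the bound $-\ln(1-1/K)\ge1/(K-1/2)$, and the bound $1/(1+x)\ge1-x$ for $x>-1$. They give

$$\prod_s(1-u_s)\le\Big(1-\frac1K\Big)^k\le\exp\Big(-1+4\eta-\frac{0.4}{k}\Big)\le\frac{(1+5\eta)(1-0.32/k)}{e}\le\frac1e+2\eta-\frac1{12k}.$$

Since $2\eta\le\varepsilon$, this proves (2). □

#### 4.2.4 Incremental Updating

**Lemma 8.** *Algorithm 3 has an implementation that gives the same output on the good event. It takes $\tilde O(n/\varepsilon)$ time in the worst case and $\tilde O(W_T/\varepsilon)$ time in expectation.*

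**Proof.** There are $O(\log n)$ guesses, so it suffices to consider one. Binary search on arrival times locates and counts the active lists of all pools in $\tilde O(t)$ time. These counts determine the cap.

*Pass 0.* Each active list in a pool with $i\le c$ has a cursor, initially at its first node. The list waits in a bucket that belongs to the node under its cursor. When that node is rejected, we advance the cursors of its buckets. When it is selected, we stop them permanently. Each node remembers the lists in which it was read.

When $v\in V_\ell$ is tested, its bucket in pool $(i,\ell)$ holds exactly the active samples that contain $v$ and no seed. This is because all current seeds precede $v$ in scan order and so lie in $V_\ell$. For the same reason, the subtracted terms of (3) vanish in pass 0. Thus each estimate is obtained from one bucket size.

*Later passes.* A list of pool $(i,\ell)$ is in one of three states: it has no seed, its highest seed level is $\ell$, or its highest seed level exceeds $\ell$. If $\ell=i$, the list contributes to the estimates of its level-$i$ nodes only in the first state. If $\ell<i$, it contributes only in the second.

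An unread node follows the seed that stopped the cursor, so selecting it cannot change the state. If an unread node has level $i$, the stopping seed has level at least $i$, and the list never contributes. Unread entries are therefore never needed.

We keep one counter for each term of (3). Selecting a node visits the lists in which it was read. A change of state updates the counters along the read part of the list, and each list changes state at most twice. The total work is linear in the number of lists and read entries. The states in pool $(0,0)$ also give the acceptance test of Algorithm 3.

*The worst-case bound.* Assume the good event. By (d), the bucket of $v$ in pool $(i,\ell)$ holds at most $q_{i\ell}(2\sigma(v\mid S)+\theta_0)$ lists. Rejected nodes have $\sigma(v\mid S)\le3\theta_0$. The marginal gains of the selected nodes of $V_\ell$ sum to at most $\sigma(V_\ell)$. By (a) and (7), the number of entries read in this pool is

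$$O(q_{i\ell}\,n_\ell\,\theta_0)=O\Big(\frac{L^2}{\eta_i\eta_\ell}\cdot A\eta_\ell n\Big)=\tilde O(n/\eta_i).$$

By (d) and (7), the number of its active lists obeys the same bound. Summing over the pools gives $\tilde O(n/\varepsilon)$. The tests cost $O(nHJ)=\tilde O(n/\varepsilon)$. If this time bound is exceeded, we stop and return the empty set.

*The local bound.* We visit only nonempty buckets, using a heap. Call a level-$i$ node *light* if, at its turn in pass 0, its bucket in pool $(i,i)$ holds fewer than $q_{ii}\theta_H/2=8L^2/\delta_i^2$ lists. Its estimate stays below $\theta_H/2$, so by (b) it fails every test. We reject light nodes without testing them and omit them from later passes.

The lists of pool $(i,i)$ with roots in $T$ have expected total length at most $Q_{ii}W_T$. Hence the expected number of level-$i$ nodes that are not light is at most $Q_{ii}W_T\delta_i^2/(8L^2)=34W_T$. Their tests cost $\tilde O(W_T/\varepsilon)$ in expectation, and Lemma 1 gives the same bound for all list operations. □

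**Proof of Theorem 1.** Lemmas 1 and 8 give the size and time bounds. Assume the good event. One guess lies in $[\mathrm{OPT},2\,\mathrm{OPT})$. If Algorithm 3 reaches it, Lemma 7 gives $\sigma(S)\ge0.61\,\mathrm{OPT}>0.305\gamma$. By (d), the acceptance statistic is then at least $0.99\cdot0.305\gamma-\gamma/1600>0.28\gamma$, so the algorithm returns.

For a guess $\gamma>4\,\mathrm{OPT}$, the statistic is at most $1.01\gamma/4+\gamma/1600<0.28\gamma$. The accepted guess therefore lies in $[\mathrm{OPT},4\,\mathrm{OPT}]$, and Lemma 7 gives (2). □

*Other diffusion models.* The query analysis uses only (1) and the fact that $z\in R_z$. The same size, query time, and ratio thus hold for the linear threshold model, which also has a live-edge form [2]. They also hold with a hop limit or a set of immune nodes, provided that these are fixed before preprocessing.

## 5 Lower Bounds

We use the following result [20, Theorem 1.3]. The input consists of two collections $\mathcal X$ and $\mathcal Y$, each with $N$ subsets of a universe of size $N^{o(1)}$. All sets in $\mathcal Y$ have the same size $b$. Under SETH, for every $\kappa>0$, no $O(N^{2-\kappa})$-time algorithm distinguishes these two cases:

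- some $y\in\mathcal Y$ is contained in some $x\in\mathcal X$;
- every pair satisfies $|x\cap y|\le b/2^{(\log N)^{1-o(1)}}$.

Under randomized SETH, the same reduction excludes randomized algorithms.

**Theorem 2.** *Consider indexes that answer each query with $k=1$ with success probability at least $2/3$.*

*(i) Assume randomized SETH, and fix $\alpha,\kappa\in(0,1)$. No index built in polynomial time attains ratio $\alpha$ in $O(n^{1-\kappa})$ query time, even when $m\le n^{1+o(1)}$ and $|T|\le n^{o(1)}$.*

*(ii) If the query algorithm consults only the index and attains a ratio above $1/2$, the index needs $\Omega(n^2)$ bits on some networks.*

**Proof.** (i) We use the splitting argument behind [20, Corollary 1.4]. Suppose that preprocessing takes $O(n^d)$ time with $d\ge1$, and put $a=1/(2d)$. Split $\mathcal X$ into blocks of size about $N^a$. For each block, create a network with one node per set and $\lceil2/\alpha\rceil$ nodes per element. Join each set to all copies of its elements by edges of probability 1.

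For each $y\in\mathcal Y$, query every network with the copies of the elements of $y$ as targets. Accept if some answer is a set $x$ with $|x\cap y|\ge\alpha b$. In the second case above, this never happens for large $N$.

In the first case, some query has optimum $\lceil2/\alpha\rceil b$. An element node has spread at most 1, so a successful answer to that query is a set that causes acceptance. The total time is $O(N^{3/2})+N^{2-a\kappa+o(1)}$, a contradiction.

(ii) Given an $N\times N$ binary matrix $M$, create nodes $v_i^0,v_i^1,x_i,y_i$ for $1\le i\le N$. Add edges of probability 1 from both $v_i^0$ and $v_i^1$ to $x_i$, and from $v_i^{M_{ij}}$ to $y_j$ for each $j$.

For $T=\{x_i,y_j\}$, the node $v_i^{M_{ij}}$ has spread 2 and every other node has spread at most 1. A successful answer thus reveals $M_{ij}$. For a uniformly random $M$, Fano's inequality shows that the index carries $\Omega(1)$ bits of information about each entry. The entries are independent, so the index has $\Omega(N^2)=\Omega(n^2)$ bits. □

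## 6 Conclusions

We have shown that, after preprocessing an arbitrary IC network, each fixed IMAX query can be answered in $\tilde O(n/\varepsilon)$ time with ratio $1-1/e-\varepsilon$ for the true influence spread, with high probability. With $\varepsilon=1/(50k)$, the method attains the ratio $1-1/e$, for which the greedy algorithm in [1] requires exact influence values. The dependence on $n$ is optimal up to subpolynomial factors under randomized SETH.

Our results are theoretical. We have not optimized the constants or logarithmic factors, and we report no experiments. We leave open whether the factor $1/\varepsilon$ is necessary, whether sparse networks admit the same query time with a subquadratic index, and whether the same bounds hold for queries that depend on earlier answers.
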